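# Optimal market making with nearly critical order flow and power-law market impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a market maker whose quotes modulate two linear Hawkes order flows and who pays a quadratic inventory penalty $\gamma$. His quotes may lie on either side of the fundamental price. The Hawkes kernel is completely monotone, has mass $1-\varepsilon$ and decays like $t^{-1-\alpha}$, with $0<\alpha<1$. We solve his problem asymptotically, on long horizons, when $\gamma\to0$ and $\varepsilon=o(\gamma^{2\alpha/(2+3\alpha)})$. Every nearly optimal strategy keeps an asymptotically constant bid-ask spread and moves the mid-quote according to a propagator model. The limiting propagator is explicit, depends only on $\alpha$, is completely monotone and behaves like $t^{-\alpha}$ at short lags. In this regime, power-law impact and a locally diffusive mid-quote therefore follow from inventory management, without any no-arbitrage assumption. In the critical case $\varepsilon=0$, the optimal spread and the cost of inventory risk are asymptotic to explicit multiples of $\gamma^{1/(3+2\alpha)}$.

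**Keywords:** Hawkes processes, market making, long memory, market impact, propagator model, stochastic control.

## 1 Introduction

A market maker earns the bid-ask spread and bears the risk of the position that market orders leave him with. When order flows are Poisson processes, he should shift both quotes by an amount roughly proportional to his inventory, see [4, 14]. Real order flows are highly persistent [21], and the Hawkes kernels fitted to market data have a power-law tail and a mass close to one [15].

Jusselin [19] formulated the market making problem for Hawkes flows with general completely monotone kernels. He characterized an optimal control through an infinite dimensional Hamilton-Jacobi-Bellman equation and approximated it using sums of exponential kernels. Recent works treat related models by learning methods [2, 13]. To our knowledge, the form of the optimal quotes under a power-law kernel has not been identified.

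A separate literature describes how prices respond to persistent flows. In the propagator model of [9], each trade moves the price by an amount that decays as a power of time, with an exponent tuned to make the price diffusive. Jaisson [18] and Jusselin and Rosenbaum [20] derive this model for nearly critical Hawkes flows by postulating a martingale price, see also [22]. Other foundations rely on private information [24], latent liquidity [6] or arbitrageurs [8]. It is also known that dealers' inventory costs can produce price impact [5, 12].

In this paper we show that, near criticality and for small inventory aversion, the power-law propagator model is the solution of the problem posed in [19].

We now describe the model. Let $N^a$ and $N^b$ count buy and sell market orders. The imbalance $Q=N^a-N^b$ is the opposite of the inventory. The ask and bid are $P+\delta^a$ and $P-\delta^b$, where $P$ is the fundamental price. In a suitable price unit, the intensities are

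$$\lambda^j_t=e^{-\delta^j_t}\lambda^{j,0}_t,\qquad \lambda^{j,0}_t=\mu+(1-\varepsilon)(K*dN^j)_t,\qquad j=a,b.$$

Here $\mu>0$, $\varepsilon\in[0,1)$ and $(f*dN)_t=\int_{[0,t)}f(t-s)\,dN_s$. We make the following assumption throughout.

**(K)** The function $K$ is a completely monotone probability density on $\mathbb R_+$, with $K(0)$ and $K'(0)$ finite. For some $\alpha\in(0,1)$, we have $\bar K(t):=\int_t^\infty K\sim t^{-\alpha}/\Gamma(1-\alpha)$ as $t\to\infty$.

The constant in the tail only fixes the time unit. The market maker solves

$$V=\sup_\delta J(\delta),\qquad J(\delta)=\mathbb E\int_0^T\big(\delta^a_t\lambda^a_t+\delta^b_t\lambda^b_t-\gamma Q_t^2\big)\,dt. \tag{1}$$

A control is a pair of predictable processes with values in $(-\infty,+\infty]$, for the natural filtration of the flows, under which the flows have no common jumps and $\mathbb E[N^a_T+N^b_T]<\infty$. The value $+\infty$ means that no quote is posted, and then $\delta^j\lambda^j=0$.

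This is Problem $(N)$ of [19, Section 4], except that, as in [4, 14], we do not impose $\delta^j\ge0$. That constraint is treated in Section 2.5.

The kernel and $\mu$ are fixed, and we work in the following regime.

**(R)** $\gamma\to0$, $\ \varepsilon=o(\gamma^{2\alpha/(2+3\alpha)})$ and $T\ge\gamma^{-p}$, where $p$ is a large enough constant depending only on $\alpha$.

Our main result is that, under (K) and (R), all nearly optimal quotes satisfy

$$\delta^a_t\approx\Delta+\pi_t,\qquad \delta^b_t\approx\Delta-\pi_t$$

at most times. The half-spread $\Delta$ is an explicit constant. The skew $\pi$ is a convolution of past trades with an explicit kernel, which decays like $t^{-\alpha}$ up to the relaxation time of the inventory.

The main difficulty is that the traded volume is itself controlled. Near criticality, a tiny change of spread changes it by a large factor. Moreover, the inventory cost is concave in the volume, so trading in bursts could be better than trading steadily. We proceed in three steps.

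1. We rewrite the loss of profit as a relative entropy plus penalties.
2. We prove a convexity identity for the local volume. It shows that the volume is locally constant under any good control, and it gives the cost of maintaining each volume level.
3. At fixed volume we obtain a fractional linear-quadratic problem, which we solve in closed form.

Section 2 states the solution of Problem (1), and Section 3 draws its consequences for market impact. The proofs are in Section 4 and in the appendices.

## 2 Solving the market maker's problem

We first rewrite the objective and identify the relevant scales. We then solve the limit problem and state the main theorem. We write $\mathcal L$ for the Laplace transform and set

$$\beta=1+\alpha,\qquad \kappa=\frac1{\sin(\pi/(2\beta))},\qquad \eta=\frac{\kappa}{2\beta}=\frac1{2\pi}\int_{\mathbb R}\frac{d\xi}{1+|\xi|^{2\beta}}.$$

### 2.1 Rewriting the objective

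Let $\Delta_0\in[0,1)$ solve $(1-\Delta_0)e^{\Delta_0}=1-\varepsilon$, so that $\Delta_0\sim\sqrt{2\varepsilon}$ as $\varepsilon\to0$. Set $\mu_0=\mu e^{-\Delta_0}$ and

$$\nu^j=e^{-\Delta_0}\lambda^{j,0}=\mu_0+(1-\Delta_0)K*dN^j,\qquad \ell^j=\lambda^j\log\frac{\lambda^j}{\nu^j}-\lambda^j+\nu^j\ge0.$$

Then $\delta^j\lambda^j=\mu_0+(1-\Delta_0)(K*dN^j-\lambda^j)-\ell^j$. Let $Y_t=\int_{[0,t]}\bar K(t-s)\,d(N^a+N^b)_s$. For every stopping time $\sigma\le T$ we obtain

$$\mathbb E\int_0^\sigma(\delta^a\lambda^a+\delta^b\lambda^b)\,dt=\mathbb E\Big[2\mu_0\sigma-(1-\Delta_0)Y_\sigma-\int_0^\sigma(\ell^a+\ell^b)\,dt\Big]. \tag{2}$$

Hence Problem (1) amounts to minimizing the loss

$$L(\delta)=2\mu_0T-J(\delta)=\mathbb E\Big[\Xi+\int_0^T(\ell^a+\ell^b)\,dt\Big],\qquad \Xi=(1-\Delta_0)Y_T+\gamma\int_0^TQ_t^2\,dt.$$

Let $\mathbb P^0$ be the law of the flows for the constant control $\Delta_0$. By Jacod's density formula [16], $\mathbb E\int_0^T(\ell^a+\ell^b)\,dt$ is the relative entropy of the controlled law with respect to $\mathbb P^0$. Conversely, any law with a bounded positive density comes from a control. The Gibbs variational formula [11] thus gives the following path-dependent version of the linearization in [14].

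**Proposition 2.1.** *We have $V=2\mu_0T+\log\mathbb E^0[e^{-\Xi}]$. An optimal control exists, and the optimal law is unique. Its density with respect to $\mathbb P^0$ is proportional to $e^{-\Xi}$.*

### 2.2 The scales of the problem

We define a half-spread $\Delta$, a trading rate $v$ and a relaxation rate $\omega$ as the positive solution of

$$v=\frac{2\mu_0}{\Delta},\qquad \omega^{2\beta}=2\gamma v,\qquad \Delta^2=\Delta_0^2+\eta\frac\omega v. \tag{3}$$

We also set

$$n=\frac v\omega,\qquad \Lambda=\frac12v(\Delta-\Delta_0)^2+\frac12\kappa\omega.$$

Thus $n$ is the number of trades in one relaxation time. We will see that $\Lambda$ is the optimal loss per unit time.

Eliminating $v$ gives $\Delta-\Delta_0^2/\Delta=\eta\omega/(2\mu_0)$, with $\omega^{2\beta}=4\gamma\mu_0/\Delta$. By monotonicity there is a unique solution. It satisfies

$$\Delta\asymp\Delta_0+\omega\asymp\sqrt\varepsilon+\gamma^{1/(3+2\alpha)},\qquad (\Delta/\omega^\alpha)^{2\beta}\asymp\Delta^{2+3\alpha}/\gamma^\alpha.$$

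Consequently, under (R),

$$\Delta\to0,\quad \omega=O(\Delta),\quad \Delta=o(\omega^\alpha),\quad n^{-1/2}=O(\Delta),\quad \Delta-\Delta_0=O(n^{-1/2}),\quad \Lambda\asymp\omega. \tag{4}$$

The third relation explains the condition on $\varepsilon$. It says that the memory length $\Delta^{-1/\alpha}$ of the flow is much larger than the relaxation time $1/\omega$ of the inventory.

### 2.3 The limit problem

For $\operatorname{Re}z>0$ and $t>0$, define

$$\vartheta(z)=\frac1\pi\int_0^\infty\frac{z\log(1+\xi^{-2\beta})}{z^2+\xi^2}\,d\xi,\qquad D(z)=z^\beta e^{\vartheta(z)},$$

$$k(t)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty e^{-xt}x^\alpha\Big(\kappa-x\big(1-e^{-\vartheta(x)}\big)\Big)dx.$$

The function $D$ is a Wiener-Hopf factor. We prove the next lemma in Appendix A.

**Lemma 2.1.** *The function $D$ extends continuously to $\operatorname{Re}z\ge0$, and the following hold on this half-plane.*

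*(i) $|D|\ge1$, and $|D(i\xi)|^2=1+|\xi|^{2\beta}$ for real $\xi$.*

*(ii) $k$ is a completely monotone probability density and $k(t)=O(t^{-\alpha})$. Moreover, $D(z)=z^\beta+\kappa z^\alpha+\mathcal Lk(z)$ and $|\mathcal Lk(z)|\le C(1+|z|)^{\alpha-1}$.*

*(iii) $1-e^{-\vartheta}=\mathcal Lg$ for a function $g\in C^1(\mathbb R_+)$ with $g,g'\in L^2\cap L^\infty$. We have $|\mathcal Lg|\le2$ and $\|g\|_2^2=\kappa-\eta$.*

For $\chi\in C_c^\infty(\mathbb R)$, let

$$\mathcal D\chi(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\big(\chi(t)-\chi(t+s)\big)s^{-\beta}ds.$$

This is the adjoint of the fractional derivative of order $\alpha$. Let $W$ be a Brownian motion for a filtration indexed by $\mathbb R$. We consider adapted square integrable processes $q$ and $u$ such that $(q,u,dW)$ is stationary and

$$-\int q_t\,\mathcal D\chi'(t)\,dt=\int\chi(t)(dW_t-u_t\,dt),\qquad \chi\in C_c^\infty(\mathbb R). \tag{5}$$

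In words, the derivative of order $1+\alpha$ of the imbalance $q$ is white noise minus the skew $u$. Linear-quadratic Volterra problems are solved in [1] through infinite dimensional Riccati equations. Here stationarity leads to a closed form.

**Proposition 2.2.** *Under (5), there is a stationary square integrable adapted process $X$ such that $\int\chi X=\int q\,\mathcal D\chi$ for all $\chi\in C_c^\infty(\mathbb R)$, and $dX=dW-u\,dt$. Moreover,*

$$\mathbb E[q_0^2+u_0^2]=\kappa+\mathbb E\big[(\kappa X+k*q-u)_0^2\big].$$

*There is exactly one solution $(q^*,u^*)$ for which the last term vanishes. It is a centered Gaussian process, and $q^*$ has spectral density $1/(2\pi(1+|\xi|^{2\beta}))$.*

### 2.4 The optimal quotes

We define the skew

$$\pi_t=\frac{\omega^\alpha}{n}\int_{[0,t)}G_\omega(t-s)\,dQ_s,\qquad G_\omega(t)=\kappa\,\omega^{-\alpha}\bar K(t)+\int_0^{\omega t}k(s)\,ds. \tag{6}$$

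A family of controls is *nearly optimal* if $J(\delta)\ge V-o(\omega T)$. This includes the optimal controls of Proposition 2.1.

**Theorem 2.1.** *Assume (K) and (R).*

*(i) We have $V/T=2\mu_0-(1+o(1))\Lambda$.*

*Consider any nearly optimal family, and let $\mathbf t$ be an independent uniform time in $[0,T]$.*

*(ii) In probability,*

$$\sqrt n\,(\delta^a_{\mathbf t}-\Delta-\pi_{\mathbf t})\to0,\qquad \sqrt n\,(\delta^b_{\mathbf t}-\Delta+\pi_{\mathbf t})\to0,\qquad \lambda^j_{\mathbf t}/v\to1/2.$$

*(iii) In law in $L^1_{loc}(\mathbb R)^2$,*

$$\Big(\frac{\omega^\alpha}{\sqrt n}\,Q_{\mathbf t+\cdot/\omega},\ \sqrt n\,\pi_{\mathbf t+\cdot/\omega}\Big)\to(q^*,u^*),$$

*where the processes are extended by zero outside $[0,T]$.*

By (iii), the skew has order $n^{-1/2}$, and by (4), $\Delta$ has at least that order. The errors in (ii) are therefore negligible compared with both terms. When $\varepsilon=0$, we can solve (3) explicitly.

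**Corollary 2.1.** *Assume (K) and (R) with $\varepsilon=0$. Then*

$$\Delta=\Big(4\mu\gamma\Big(\frac{\eta}{2\mu}\Big)^{2+2\alpha}\Big)^{\frac1{3+2\alpha}},\qquad \omega=\frac{2\mu\Delta}{\eta},\qquad \frac VT=2\mu-(3+2\alpha+o(1))\,\mu\Delta.$$

The branching ratio at half-spread $\Delta$ is then $e^{-\Delta}$. So the market maker's inventory aversion sets the distance of the market to criticality.

### 2.5 Non-negative spreads

When $\varepsilon=0$, the skew and the half-spread have the same order. Each quote then lies beyond the fundamental price for a positive fraction of the time, although the bid-ask spread stays close to $2\Delta$. Let $V^+$ be the value of (1) under the constraint $\delta^a,\delta^b\ge0$ of [19].

**Theorem 2.2.** *Assume (K) and (R).*

*(i) If $\varepsilon\ge\gamma^r$ for some fixed $r<2/(3+2\alpha)$, then Theorem 2.1 holds for the constrained problem.*

*(ii) If $\varepsilon=0$, then $2\mu-V^+/T=\gamma^{1/(3+2\alpha)+o(1)}$.*

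The range in (i) is not empty, since $2\alpha/(2+3\alpha)<2/(3+2\alpha)$.

## 3 Consequences for market impact

### 3.1 The propagator

By Theorem 2.1, the mid-quote is $P+\pi$ up to a negligible error. On the time scale $1/\omega$, its propagator is

$$G(t)=\lim_{\omega\to0}G_\omega(t/\omega)=\frac{\kappa\,t^{-\alpha}}{\Gamma(1-\alpha)}+\int_0^tk(s)\,ds.$$

As in [18, 20], we define the impact of a metaorder by adding it to the flow while the quoting rule stays fixed. In rescaled units, buying at unit rate during $[0,t]$ has impact $MI(t)=\int_0^tG$.

**Proposition 3.1.**

*(i) The propagator is completely monotone, and*

$$G(t)=1+\frac{\sin\pi\alpha}{\pi}\int_0^\infty e^{-xt}x^\alpha\big(1-e^{-\vartheta(x)}\big)dx.$$

*(ii) As $t\to0$, $MI(t)=\kappa t^{1-\alpha}/\Gamma(2-\alpha)+O(t^{2-\alpha})$. As $t\to\infty$, $MI(t)\sim t$.*

*(iii) The skew $u^*$ is a continuous semimartingale with quadratic variation $\kappa^2t$.*

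*(iv) If $\alpha<1/2$, then $\operatorname{Var}(q^*_t-q^*_0)\sim c\,t^{1+2\alpha}$ as $t\to0$, for some $c>0$.*

*Proof.* For (i), use $\int_0^tk=1-\int_t^\infty k$ and

$$\frac{t^{-\alpha}}{\Gamma(1-\alpha)}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty e^{-xt}x^{\alpha-1}dx.$$

Point (ii) follows from Lemma 2.1 (ii). For (iii), we have $u^*=\kappa X+k*q^*$, and Section 4.1 shows that $k*q^*$ is differentiable in mean square. For (iv), rescale $\xi$ in $\frac1\pi\int_{\mathbb R}(1-\cos\xi t)(1+|\xi|^{2\beta})^{-1}d\xi$. ∎

### 3.2 Conclusion on market impact

The constant $1$ in (i) is the classical linear inventory skew. The integral is due to memory, and it dominates at short lags. There impact grows like $t^{1-\alpha}$, with the exponent that [20] obtains from no-arbitrage. The square-root profile corresponds to $\alpha=1/2$.

For $\alpha<1/2$, the optimally controlled flow has Hurst index $1/2+\alpha$ below the relaxation time, while the skew is diffusive. The relation between exponents required in [9] is thus produced by optimization. Being completely monotone, $G$ is also positive definite, so round trips have non-negative impact cost in the limit model.

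Two limitations should be noted. The metaorder above is not a strategic player. Also, Theorem 2.1 describes nearly optimal controls at most times. It does not assert that the feedback $\Delta\pm\pi$ is nearly optimal when run without safeguards. An explicit nearly optimal control is given in Section 4.2.

## 4 Proofs

Throughout, $C$ and $c$ denote positive constants that do not depend on $\gamma$, $\varepsilon$ or $T$.

### 4.1 Proof of Proposition 2.2

By (5), the distribution $\chi\mapsto\int q\,\mathcal D\chi$ has derivative $dW-u\,dt$. It is therefore a continuous process $X$. Take $\chi$ supported in $\mathbb R_-$ with integral one. Then

$$X_t=\int q_{t+s}\,\mathcal D\chi(s)\,ds+\int\chi(s)\Big(\int_{t+s}^t(dW_r-u_r\,dr)\Big)ds.$$

Since $\mathcal D\chi$ is integrable and supported in $\mathbb R_-$, the process $X$ is adapted, stationary and square integrable.

Let $\Sigma$ be the spectral measure of $q$. The process $X$ is obtained from $q$ by the multiplier $(i\xi)^\alpha$, so $\int|\xi|^{2\alpha}d\Sigma<\infty$. Lemma 2.1 (ii) then gives $\int\xi^2|\mathcal Lk(i\xi)|^2d\Sigma<\infty$. Hence $k*q$ is differentiable in mean square.

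Set $e=\kappa X+k*q-u$. The random distributions $dW-u\,dt$ and $dW+e\,dt$ are obtained from $q$ by the multipliers $(i\xi)^\beta$ and $D(i\xi)$. By Lemma 2.1 (i),

$$\mathbb E\Big(\int\chi\,(dW+e\,dt)\Big)^2-\mathbb E\Big(\int\chi\,(dW-u\,dt)\Big)^2=\mathbb E\Big(\int\chi q\,dt\Big)^2.$$

By density this holds for $\chi=\mathbf 1_{[0,h]}$. With $W_0=0$, it reads

$$\mathbb E\Big(\int_0^he\Big)^2+2\int_0^h\mathbb E[W_t(e_t+u_t)]\,dt=\mathbb E\Big(\int_0^hq\Big)^2+\mathbb E\Big(\int_0^hu\Big)^2.$$

The increment of $e+u=\kappa X+k*q$ on $[0,t]$ is $\kappa W_t+O(t)$ in $L^2$. Therefore $\mathbb E[W_t(e_t+u_t)]=\kappa t+O(t^{3/2})$. Dividing by $h^2$ and letting $h\to0$ proves the identity.

Finally, $1/D$ belongs to the Hardy space $H^2$ of the right half-plane, so it is the Laplace transform of a function in $L^2(\mathbb R_+)$. Let $q^*$ be the convolution of this function with $dW$, and let $u^*=g*dW$. This pair solves (5) with $e=0$. If $q$ is another solution with $e=0$, the multiplier $D$ annihilates the stationary process $q-q^*$. Since $|D|\ge1$, we get $q=q^*$. ∎

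### 4.2 Construction of a nearly optimal control

**Proposition 4.1.** *Under (K) and (R), there are controls with $L(\delta)\le(\Lambda+o(\omega))T$.*

We specify the intensities, which determine the quotes. The control repeats independent cycles. Each consists of a trading phase of length at most $T_0=v^{p_0}$, followed by an unwinding phase.

We call an event *negligible* if its probability is $O(v^{-r})$ for every $r$. We call a quantity *moderate* if it is $O(v^r)$ for some $r$ depending only on $\alpha$, and not on $p_0$. By (4), $1/\omega$ and $T_1:=n^{1/\alpha}$ are moderate.

We take $p_0$ so large that $vT_0^{1-\alpha}$ and the finitely many moderate quantities below are $o(\omega T_0)$. We then take $p$ in (R) so large that $vT_0=o(\omega T)$.

**Step 1: the trading phase.** We count time and orders from the start of the phase. Let $M^j=N^j-\int_0^\cdot\lambda^j$ and $g_\omega(t)=\omega g(\omega t)$. Set

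$$B^j=\frac v2\bar K+K*dN^j,\qquad U=g_\omega*d(M^a-M^b),\qquad \lambda^j=\mu_0+(1-\Delta)B^j\mp\frac U2.$$

Upper signs refer to $j=a$. Given the order times, this is a linear Volterra system, so it defines predictable intensities. The phase ends at the time $\sigma$ at which $|U|$ or one of the $|\lambda^j-v/2|$ first exceeds $v/\log v$, or at $T_0$ if that comes first. We stop $N^j$ and $M^j$ at $\sigma$.

Let $\psi=\psi_\Delta$ be the resolvent of $(1-\Delta)K$, see Appendix B. Since $\mu_0=\Delta v/2$, we have on $[0,\sigma]$

$$\lambda^j-\frac v2=\psi*dM^j\mp\frac12(U+\psi*U). \tag{7}$$

In the norm $|\cdot|_*$ of Appendix B, $|\psi|_*\le Cv^{\beta/4}$ and $|g_\omega|_*\le C\sqrt\omega$. We also have $|\psi*g_\omega|_*\le C|\psi|_*$. This follows from $(\psi*g_\omega)'=\psi(0)g_\omega+\psi'*g_\omega$, using $|\mathcal Lg|\le2$ for the $L^2$ norms and Cauchy-Schwarz for the uniform norms. As $1/2+\beta/4<1$, Lemma B.2 and a union bound show that $\{\sigma<T_0\}$ is negligible.

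**Step 2: the entropy.** We compute $\nu^j$ and $\ell^j$ as if no order had preceded the phase. Then

$$\nu^j-\lambda^j=(\Delta-\Delta_0)B^j\pm\frac U2-(1-\Delta_0)\frac v2\bar K.$$

Before $\sigma$, both $\lambda^j$ and $B^j$ equal $(1+o(1))v/2$, uniformly. The interval $[0,T_1]$ therefore contributes a moderate amount to $\int(\ell^a+\ell^b)$. After $T_1$ we have $v\bar K=O(\omega)$. By (4),

$$\nu^j-\lambda^j=(\Delta-\Delta_0)\frac v2\pm\frac U2+o(\sqrt{v\omega}),\qquad \ell^j=(1+o(1))\frac{(\nu^j-\lambda^j)^2}{v}.$$

Since $\mathbb EU_t^2\le(1+o(1))v\omega\|g\|_2^2$, we obtain

$$\mathbb E\int_0^\sigma(\ell^a+\ell^b)\,dt\le\frac{T_0}2\big(v(\Delta-\Delta_0)^2+(\kappa-\eta)\omega+o(\omega)\big).$$

Splitting according to whether $\sigma=T_0$ also gives $\mathbb EY_\sigma\le CvT_0^{1-\alpha}$.

**Step 3: the inventory.** By (7), $Q=H*d(M^a-M^b)$ up to time $\sigma$, where

$$H=H_0+\psi*H_0,\qquad H_0(t)=1-\int_0^{\omega t}g.$$

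The function $1-\int_0^\cdot g$ has Laplace transform $z^\alpha/D(z)$, which belongs to $H^2$. So this function is square integrable. Its derivative is square integrable too, so it is bounded. Hence $\|H\|_2$ and $\|H\|_\infty$ are moderate. Plancherel's identity and (3) give

$$\gamma v\|H\|_2^2=\frac{\omega}{4\pi}\int_{\mathbb R}\frac{|\omega\xi|^{2\alpha}}{|1-(1-\Delta)\mathcal LK(i\omega\xi)|^2}\,\frac{d\xi}{1+|\xi|^{2\beta}}.$$

By Lemma B.1 and $\Delta=o(\omega^\alpha)$, the first fraction tends to $1$ and is at most $C(1+|\xi|^{2\alpha})$. Dominated convergence yields

$$\gamma\,\mathbb E\int_0^\sigma Q_t^2\,dt\le(1+o(1))\,T_0\,\eta\omega/2.$$

**Step 4: unwinding and repeating.** After $\sigma$, we use intensity $\mu$ on the side that reduces $|Q|$ and intensity $0$ on the other, until $Q=0$. These spreads are non-negative. The expected duration and penalty are at most $C\,\mathbb E|Q_\sigma|^3$. This is moderate, by Lemma B.2 at time $T_0$ and because $\{\sigma<T_0\}$ is negligible.

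We then start a new cycle. For given intensities, the revenue $\lambda^j\log(\lambda^{j,0}/\lambda^j)$ increases with $\lambda^{j,0}$. We therefore underestimate the profit by ignoring both the excitation left by earlier phases and the revenue from unwinding.

With this accounting, the profits $\Gamma_i$ and lengths $\Theta_i$ of the cycles form an i.i.d. sequence. By (2) and the estimates above,

$$\mathbb E\Theta_1=T_0(1+o(\omega)),\qquad \mathbb E\Gamma_1\ge T_0(2\mu_0-\Lambda-o(\omega)).$$

The part of the last cycle lying after $T$ earns at most $CvT_0$. Wald's identity gives $J(\delta)\ge T\,\mathbb E\Gamma_1/\mathbb E\Theta_1-CvT_0$, which proves the proposition. ∎

### 4.3 Proof of Theorem 2.1

Consider any sequence of parameters satisfying (R), and any controls with $L(\delta)=O(\omega T)$. We observe the market around a uniform random time and pass to a stationary limit. This approach to asymptotic lower bounds is classical, see [10, 11]. The work lies in controlling the volume, for which we have no useful moment bound.

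#### 4.3.1 Rescaling

Let $\hat T=\omega T$, $\tau=\omega\mathbf t$ and $\hat K(t)=K(t/\omega)/\omega$. For $t\in[0,\hat T]$, we evaluate the original processes at time $t/\omega$ and set

$$\hat N^j=\frac{N^j}{n},\quad \hat M^j=\frac{M^j}{\sqrt n},\quad \hat\lambda^j=\frac{\lambda^j}v,\quad \hat\nu^j=\frac{\nu^j}v,\quad \hat q=\frac{\omega^\alpha Q}{\sqrt n},\quad \hat X=\frac{\bar K*dQ}{\sqrt n},$$

$$\hat c^j=\sqrt n\,(\hat\nu^j-\hat\lambda^j),\qquad \hat w^j=\operatorname{sign}(\hat c^j)\sqrt{2\ell^j/\omega}.$$

Outside $[0,\hat T]$, we extend $\hat N^j$ and $\hat M^j$ as constants and the other processes by zero. A fixed shift changes the law of $\tau$ by $o(1)$ in total variation. In statements that hold in probability, we ignore the event that a fixed window around $\tau$ leaves $[0,\hat T]$.

By (3),

$$\frac{L(\delta)}{\omega T}=\frac{(1-\Delta_0)\mathbb EY_T}{\hat T}+\frac12\mathbb E\big[(\hat w^a_\tau)^2+(\hat w^b_\tau)^2+\hat q_\tau^2\big]\le C. \tag{8}$$

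In particular, $\hat w^j_{\tau+t}$ and $\hat q_{\tau+t}$ are bounded in $L^2$, uniformly in $t\in\mathbb R$.

Let $\phi(x)=x-\log(1+x)$. Examining $x\to-1$, $x\to0$ and $x\to\infty$ shows that $|x-\operatorname{sign}(x)\sqrt{2\phi(x)}|\le C\phi(x)$. Since $\ell^j=\lambda^j\phi(\nu^j/\lambda^j-1)$, we get

$$\big|\hat c^j-\hat w^j(\hat\lambda^j)^{1/2}\big|\le C(\hat w^j)^2/\sqrt n. \tag{9}$$

This also holds when $\lambda^j=0$. Next, $\bar K*dQ=Q-K*Q$ and $\int_0^\cdot(\nu^a-\nu^b)=(1-\Delta_0)K*Q$. Hence, almost everywhere on $[0,\hat T]$,

$$\hat X=\omega^{-\alpha}(\hat q-\hat K*\hat q)=\hat M^a-\hat M^b-\int_0^\cdot(\hat c^a-\hat c^b)-\Delta_0\omega^{-\alpha}\hat K*\hat q. \tag{10}$$

By (4) and (8), the last term tends to zero in $L^2$ on windows around $\tau$.

Finally, let $\hat\theta=\Delta_0/\Delta$ and $\hat\varrho=1/(\Delta\sqrt n)$. By (3), $1-\hat\theta^2=\eta\hat\varrho^2$. Along a subsequence, $(\hat\theta,\hat\varrho)\to(\theta,\varrho)$, and

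$$1-\theta^2=\eta\varrho^2,\qquad \sqrt n\,(\Delta-\Delta_0)\to y_*:=\frac{\eta\varrho}{1+\theta},\qquad \frac\Lambda\omega\to\frac{y_*^2+\kappa}2. \tag{11}$$

#### 4.3.2 A convexity identity for the volume

Let $\hat S=\hat N^a+\hat N^b$. For fixed $h>0$, define

$$m^h_t=\frac{\hat S_t-\hat S_{t-h}}h,\qquad R^h_t=\frac1h\int_{t-h}^t\big((\hat c^a+\hat c^b)\,ds-d\hat M^a-d\hat M^b\big).$$

**Lemma 4.1.**

*(i) The variable $R^h_\tau/(1+m^h_\tau)$ is the sum of a term bounded in $L^{4/3}$ and a term tending to zero in $L^1$.*

*(ii) Let $f\ge0$ be continuous and non-increasing on $\mathbb R_+$. Set $F=\int_0^\cdot f$ and*

$$\mathcal B(x,x')=F(x')+f(x')(x-x')-F(x)\ge0.$$

*Then*

$$\frac{1-\Delta_0}{\Delta}\,\mathbb E\int_0^\infty\hat K(s)\,\mathcal B(m^h_{\tau-s},m^h_\tau)\,ds+\mathbb E\big[f(m^h_\tau)(1-\hat\theta m^h_\tau)\big]=\hat\varrho\,\mathbb E\big[f(m^h_\tau)R^h_\tau\big]+o(1). \tag{12}$$

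*Proof.* We drop the index $h$.

(i) For a standard Poisson process $\Pi$ and $b\ge1$,

$$\Big\|\sup_{x\ge0}\frac{|\Pi(x)-x|}{b+\Pi(x)}\Big\|_2\le\frac C{\sqrt b}.$$

To see this, apply Doob's inequality to the centered arrival times, on dyadic blocks of indices starting with $[0,b]$.

Let $I_t=h^{-1}\int_{t-h}^t(\hat\lambda^a+\hat\lambda^b)$. By time change, $nh\,m_t=\Pi(nh\,I_t)$ for some standard Poisson process $\Pi$. Taking $b=nh$, we find that

$$\Upsilon:=\sqrt n\,\frac{|m_\tau-I_\tau|}{1+m_\tau}\quad\text{is bounded in }L^2. \tag{13}$$

The variable $E=h^{-1}\int_{\tau-h}^\tau((\hat w^a)^2+(\hat w^b)^2)$ is bounded in $L^1$. By (9) and Cauchy-Schwarz,

$$\frac{|R_\tau|}{1+m_\tau}\le\Upsilon+\sqrt{(1+\Upsilon)E}+\frac{CE}{\sqrt n}.$$

Hölder's inequality gives (i).

(ii) We have $\hat\nu^a+\hat\nu^b=\Delta+(1-\Delta_0)\hat K*d\hat S$. Averaging over $[t-h,t]$ gives, for $t\in[0,\hat T]$,

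$$(1-\Delta_0)(m-\hat K*m)_t=\Delta\,(1\wedge t/h)-\Delta_0m_t-R_t/\sqrt n.$$

Since $\hat K$ has mass one,

$$f(m_t)(m-\hat K*m)_t=F(m_t)-(\hat K*F(m))_t-\int_0^\infty\hat K(s)\,\mathcal B(m_{t-s},m_t)\,ds.$$

Combining these identities at $t=\tau$, it remains to show that $\mathbb E[F(m_\tau)-(\hat K*F(m))_\tau]=o(\Delta)$. This expectation equals

$$\frac1{\hat T}\,\mathbb E\int_0^{\hat T}\bar K\Big(\frac{\hat T-t}{\omega}\Big)F(m_t)\,dt.$$

By Lemma B.1, the average of $\bar K$ over $[0,r]$ is at most $C\bar K(r)$. Since $\bar K$ decreases, the same holds for any shorter interval ending at $r$. Using $0\le F(x)\le f(0)x$, Fubini's theorem and (8), the expectation is at most

$$C\,\frac{\mathbb EY_T}{n\hat T}=O(1/n)=o(\Delta).\qquad∎$$

#### 4.3.3 The intensities are locally constant

Set $Z_t=1+m^1_t$ and $Z=Z_\tau$. We do not yet know that $Z$ is tight, so we normalize by it.

**Lemma 4.2.** *For every $s\in\mathbb R$, $A>0$ and $j=a,b$, in probability,*

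$$\frac{Z_{\tau+s}}Z\to1,\qquad \frac1Z\int_{-A}^A\Big|\hat\lambda^j_{\tau+t}-\frac{Z-1}2\Big|\,dt\to0.$$

*Proof.* **Step 1: averages.** Take $f(x)=1/(1+x)$ in (12). Then $\mathcal B(x,x')=r-1-\log r$, with $r=(1+x)/(1+x')$. Lemma 4.1 gives

$$\mathbb E\int_0^\infty\hat K(s)\,\mathcal B(m^h_{\tau-s},m^h_\tau)\,ds=O(\Delta).$$

On $[0,A]$ we have $\hat K\ge c_A\omega^\alpha$, and $\Delta=o(\omega^\alpha)$. Hence

$$d(s):=\mathbb E\Big[1\wedge\Big|\log\frac{1+m^h_{\tau-s}}{1+m^h_\tau}\Big|\Big]$$

tends to zero in $L^1(0,A)$ for every $A$. For $s\ge0$, the triangle inequality and a shift of $\tau$ give

$$d(s)\le\int_0^1\big(d(s+s')+d(s')\big)\,ds'+o(1),\qquad d(-s)=d(s)+o(1).$$

So $d(s)\to0$ for every real $s$. With $h=1$, this is the first claim.

Now let $h=1/l$ with $l$ an integer. Then $Z$ is the average of the $1+m^h_{\tau-ih}$, $0\le i<l$. Hence $m^h_{\tau+t}=Z-1+o_P(Z)$ for each $t$. It follows that

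$$\hat S_{\tau+t}-\hat S_\tau=(Z-1)t+o_P(Z)$$

for rational $t$, and then for all $t$ by monotonicity.

Moreover, $\hat N^a-\hat N^b=\hat q/(\omega^\alpha\sqrt n)$ tends to zero in probability at time $\tau+t$, by (4). The time change used for (13) applies to each side and to any fixed window. Together with (9), this gives

$$\int_0^t\hat\lambda^j_{\tau+s}\,ds=\frac{Z-1}2\,t+o_P(Z),\qquad \int_{-A}^A|\hat c^j_{\tau+t}|\,dt=O_P(Z). \tag{14}$$

**Step 2: pointwise values.** We measure original time $r$ from $(\tau-A)/\omega$. Let $\nu^\circ(r)$ be $\mu_0$ plus the contribution of earlier orders to $\nu^j$. It is non-increasing. Let $\psi=\psi_{\Delta_0}$. With convolutions starting at $r=0$, the resolvent formula gives

$$\nu^j=\varphi+\psi*dM^j-\psi*(\nu^j-\lambda^j),\qquad \varphi=\nu^\circ+\psi*\nu^\circ.$$

By Lemma B.1, both $\psi$ and $\psi^2$ have integral $O(\omega^{-\alpha})$ on $[0,2A/\omega]$. We divide by $v$ and take norms in rescaled time on the window.

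By (14), the last term has $L^1$ norm $O_P(Z\omega^{-\alpha}/\sqrt n)=o_P(Z)$.

For the martingale term, stop when the integral of $\hat\lambda^j$ from $\tau-A$ reaches $(2A+1)Z_{\tau-A}$. By Step 1, this happens inside the window with vanishing probability. Conditionally on the past at $\tau-A$, Itô's isometry bounds the expected squared $L^2$ norm of the stopped term by $CZ_{\tau-A}\,\omega^{-\alpha}/v=o(Z_{\tau-A})$.

Thus $\hat\nu^j-\varphi/v$ is $o_P(Z)$ in $L^1$. By (14), so is $\hat\lambda^j-\varphi/v$.

Since $\psi$ and $\nu^\circ$ are non-increasing, so is

$$\frac{\varphi(r)}r=\frac{\nu^\circ(r)}r+\int_0^1\psi(r(1-x))\,\nu^\circ(rx)\,dx.$$

Its value at $r$ therefore lies between the ratios $\int_I\varphi\big/\int_Ir'\,dr'$ for intervals $I$ on the right and on the left of $r$. These ratios are determined by (14). Taking short intervals, we get $\varphi/v=(Z-1)/2+o_P(Z)$, uniformly on compact subsets of the open window. As $A$ is arbitrary, the lemma follows. ∎

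#### 4.3.4 Passing to the limit

Consider the variable $1/Z$, the primitives of $\hat w^a_{\tau+\cdot}$, $\hat w^b_{\tau+\cdot}$ and $\hat q_{\tau+\cdot}$, and the processes $(\hat M^j_{\tau+\cdot}-\hat M^j_\tau)/\sqrt Z$. The primitives are tight in $C(\mathbb R)$ by (8).

On $[-A,A]$, Lemma 4.2 allows us to replace $Z$ by $Z_{\tau-A}$. The increments of the last two processes from time $-A$ then become orthogonal martingales. Their jumps are at most $n^{-1/2}$, and their brackets are $(1-1/Z)(t+A)/2+o_P(1)$. They are therefore tight with continuous limits [17, VI.4.13 and VI.3.26].

When stopped at bracket level $2A+1$, these martingales are bounded in $L^4$. So the martingale property and the brackets pass to the limit. The limiting filtration is generated by the limit of $1/Z$ and the past increments of all the limit processes.

We extract a subsequence and use Skorokhod's representation. We obtain the following limits.

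- The variable $1/Z$ converges to some $\zeta\in[0,1]$, which is known at all times.
- The processes $\hat w^j_{\tau+\cdot}$ and $\hat q_{\tau+\cdot}$ converge to adapted processes $w^j$ and $q$. The convergence holds weakly in each $L^2(\Omega\times[-A,A])$, and almost surely for the primitives.
- The martingales converge to $\sqrt{(1-\zeta)/2}\;W^j$, where $W^a$ and $W^b$ are independent Brownian motions. We enlarge the space on $\{\zeta=1\}$ if necessary.

Since $Z_{\tau+s}/Z\to1$, the family $(w^a,w^b,q,dW^a,dW^b)$ is stationary conditionally on $\zeta$. Set

$$u=\frac{w^a-w^b}{\sqrt2},\qquad y=\frac{w^a+w^b}{\sqrt2},\qquad W=\frac{W^a-W^b}{\sqrt2}.$$

Weak lower semicontinuity in (8) gives

$$\liminf\frac{L(\delta)}{\omega T}\ge\frac12\mathbb E[y_0^2+u_0^2+q_0^2]. \tag{15}$$

**The state equation.** By Lemma 4.2, $(\hat\lambda^j_{\tau+\cdot}/Z)^{1/2}$ converges to $\sqrt{(1-\zeta)/2}$ in $L^2_{loc}$, in probability. By (9), the primitive of $\hat c^j_{\tau+\cdot}/\sqrt Z$ thus converges locally uniformly to that of $\sqrt{(1-\zeta)/2}\;w^j$.

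Let $\chi\in C_c^\infty(\mathbb R)$. We have $\omega^{-\alpha}\hat K(s)\le Cs^{-\beta}$ and $\|\chi-\chi(\cdot+s)\|_1\le C(1\wedge s)$. By dominated convergence,

$$\omega^{-\alpha}\int_0^\infty\hat K(s)\big(\chi-\chi(\cdot+s)\big)\,ds\to\mathcal D\chi\quad\text{in }L^1(\mathbb R).$$

Since $\sup_t\mathbb E\hat q_{\tau+t}^2\le C$, the first equality in (10) yields

$$\int\chi(t)\hat X_{\tau+t}\,dt\to\int q\,\mathcal D\chi\quad\text{in probability.} \tag{16}$$

We now test the second equality in (10) against $-\chi'$ and divide by $\sqrt Z$. In the limit,

$$-\sqrt\zeta\int q\,\mathcal D\chi'=\sqrt{1-\zeta}\int\chi\,(dW-u\,dt). \tag{17}$$

On $\{\zeta=0\}$, this would make $W$ absolutely continuous. Hence $\zeta>0$ almost surely, and $m^1_\tau$ converges to the finite variable $m=1/\zeta-1$.

**The volume constraint.** Use (12) with $h=1$ and $f$ of compact support, and drop its first term, which is non-negative. Lemma 4.1 (i) allows us to pass to the limit in the expectations. The limit of $R^1_\tau$ is $\sqrt m\int_{-1}^0y_t\,dt$ plus a term that is centered given $m$. Therefore

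$$\mathbb E[f(m)(1-\theta m)]\le\varrho\,\mathbb E[f(m)\sqrt m\,y_0] \tag{18}$$

for every continuous non-increasing $f\ge0$ with compact support. Letting $f$ decrease to $\mathbf 1_{\{0\}}$ shows that $m>0$ almost surely.

#### 4.3.5 Proof of point (i)

Condition on $m$ and put $r=m^{1/(2\beta)}$. By (17), the processes $r^{-1/2}q_{t/r}$, $r^{-1/2}u_{t/r}$ and $r^{1/2}W_{t/r}$ satisfy (5). Proposition 2.2 gives

$$\mathbb E[q_0^2+u_0^2\mid m]\ge\kappa\,m^{1/(2\beta)}. \tag{19}$$

Suppose first that $\varrho=0$, so that $\theta=1$ and $y_*=0$. Taking $f(x)=(1-x)_+$ in (18) gives $m\ge1$. The right side of (15) is then at least $\kappa/2$.

Suppose now that $\varrho>0$. Take $f$ as in (18), with $f(x)\le(1-\theta x)_+/x$. Expanding a square and using (18),

$$\mathbb Ey_0^2\ge\mathbb E\Big[\frac2\varrho f(m)\sqrt m\,y_0-\frac1{\varrho^2}f(m)^2m\Big]\ge\frac1{\varrho^2}\mathbb E[f(m)(1-\theta m)].$$

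Let $f$ increase to $(1-\theta x)_+/x$. With (19), we obtain

$$\mathbb E[y_0^2+u_0^2+q_0^2]\ge\mathbb E\Psi(m),\qquad \Psi(x)=\frac{(1-\theta x)_+^2}{\varrho^2x}+\kappa x^{1/(2\beta)}.$$

For $\theta x<1$,

$$x^2\Psi'(x)=\frac{\theta^2x^2-1}{\varrho^2}+\eta\,x^{1+1/(2\beta)}.$$

This expression is strictly increasing, and it vanishes at $x=1$ by (11). For $\theta x\ge1$, $\Psi$ is increasing. So $\Psi$ has its unique minimum at $1$, where it equals $y_*^2+\kappa$.

In both cases, $\liminf L(\delta)/(\omega T)\ge(y_*^2+\kappa)/2=\lim\Lambda/\omega$. By Proposition 4.1, this argument applies to the optimal controls, and the bound is attained. This proves (i).

#### 4.3.6 Proof of points (ii) and (iii)

For nearly optimal controls, all the lower bounds above are equalities. This has four consequences.

First, $m=1$ almost surely. By Lemma 4.2, $\hat\lambda^j_{\tau+\cdot}\to1/2$ in $L^1_{loc}$, in probability.

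Second, equality holds in (19). By Proposition 2.2, $(q,u)=(q^*,u^*)$ and $u=\kappa X+k*q$.

Third, $\mathbb Ey_0^2=y_*^2$. If $\varrho>0$, then (18) also gives $\mathbb Ey_0\ge(1-\theta)/\varrho=y_*$. In all cases, $y\equiv y_*$.

Fourth, the norms converge in (15). Hence $\hat w^j_{\tau+\cdot}$ and $\hat q_{\tau+\cdot}$ converge strongly in each $L^2(\Omega\times[-A,A])$.

We have

$$\sqrt n\,(\delta^j-\Delta_0)=\sqrt n\log\Big(1+\frac{\hat c^j}{\sqrt n\,\hat\lambda^j}\Big).$$

By (9), this converges in measure on each window to $\sqrt2\,w^j=y_*\pm u$. By (11), $\sqrt n\,(\delta^j-\Delta)$ converges in measure to $\pm u$.

On the other hand, (6) says that $\sqrt n\,\pi=\kappa\hat X+k*\hat q$ in rescaled time. Since $k\in L^1$ and $\sup_t\mathbb E\hat q_{\tau+t}^2\le C$, the second term converges to $k*q$ in $L^2$ on each window.

By (10), $\hat X_{\tau+\cdot}-X$ is a random constant plus a term vanishing in $L^1_{loc}$, in probability. By (16), the constant vanishes as well. Thus $\sqrt n\,\pi$ converges to $\kappa X+k*q=u$.

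The limit law does not depend on the subsequence, which proves (iii). The convergences in (ii) hold in measure on windows around $\tau$. Since the law of $\tau$ is asymptotically invariant under shifts, they hold in probability at $\tau$. ∎

### 4.4 Proof of Theorem 2.2

**Point (i).** Section 4.3 applies to all controls. It is therefore enough to prove Proposition 4.1 with non-negative spreads.

The hypothesis gives $v\omega\asymp\omega/\Delta=O(v^{-c})$. We also end the trading phase when $|U|$ exceeds $\mu$. Since $|g_\omega|_*\le C\sqrt\omega$, this event is negligible by Lemma B.2.

We now begin each cycle with a preparatory phase that builds up excitation. Let $T_2=T_1^2$ and

$$\lambda^j=\mu^j+(1-\Delta/4)K*dN^j,$$

where $(\mu^a,\mu^b)$ equals $(\mu_0,\mu_0/2)$ before $T_2$ and $(\mu_0/2,\mu_0)$ afterwards. The spreads are non-negative, since eventually $\varepsilon\le\Delta/4$. With $\psi=\psi_{\Delta/4}$, we have

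$$\lambda^j=\mu^j+\psi*\mu^j+\psi*dM^j.$$

The phase ends at the first zero $\sigma_1$ of $Q$ after $T_2$. We abort it at time $3T_2$, or as soon as some $|\psi*dM^j|$ exceeds $v/\log v$.

By Lemma B.2, outside a negligible event, the latter does not occur, and each $M^j$ varies by at most $v^{3/8}$ on every interval of length $v^{-1/2}$. Lemma B.1 gives $\int_{T_1}^\infty\psi=o(v)$. Hence $(\lambda^a,\lambda^b)$ equals $(2v,v)+o(v)$ on $[T_1,T_2]$, and $(v,2v)+o(v)$ after $T_2+T_1$. Both intensities are at least $v-o(v)$ after $T_1$.

It follows that $Q_{T_2}\sim vT_2$. If the phase lasted until $3T_2$, we would have $Q_{3T_2}\sim-vT_2$. Since $Q$ has unit jumps, $\sigma_1<3T_2$.

Every interval of length $v^{-1/2}$ in $[T_1,\sigma_1]$ contains at least $0.9\sqrt v$ orders on each side. Also, $K$ decreases, and $\bar K(t+s)\ge\bar K(t)\bar K(s)$ by log-convexity. So for all $t\ge0$,

$$\int_{[0,\sigma_1]}K(\sigma_1+t-s)\,dN^j_s\ge0.9\,v\big(\bar K(t+v^{-1/2})-\bar K(T_1)\big)\ge\frac v2\bar K(t)-\frac\mu4.$$

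If the phase is aborted or this bound fails, we unwind at once. Otherwise we start the trading phase, during which

$$\lambda^{j,0}-\lambda^j\ge(\Delta-\varepsilon)B^j-\frac\mu4-\frac{|U|}2\ge\frac\mu4-o(1).$$

So all spreads are non-negative. The preparatory phase adds only moderate terms to the expected length and penalty of a cycle. Step 4 of Section 4.2 concludes the proof.

**Point (ii).** Decreasing $\varepsilon$ while keeping the same intensities raises the spreads. Thus $V^+$ is non-increasing in $\varepsilon$. Apply (i) with $\varepsilon=\gamma^r$, where $2\alpha/(2+3\alpha)<r<2/(3+2\alpha)$. At $\varepsilon=0$, we obtain $2\mu-V^+/T=O(\gamma^{r/2})$ for every such $r$. The matching lower bound follows from $V^+\le V$ and Corollary 2.1. ∎

## Appendix A. Proof of Lemma 2.1

We have $\int_0^\infty\log(1+\xi^{-2\beta})\,d\xi=\pi\kappa$. We also have $\int_0^\infty z(z^2+\xi^2)^{-1}\log\xi\,d\xi=\frac\pi2\log z$. Hence

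$$\vartheta(z)-\frac\kappa z=-\frac1{\pi z}\int_0^\infty\frac{\xi^2\log(1+\xi^{-2\beta})}{z^2+\xi^2}\,d\xi,\qquad \log D(z)=\frac1\pi\int_0^\infty\frac{z\log(1+\xi^{2\beta})}{z^2+\xi^2}\,d\xi.$$

Rotate the ray of integration by $\pm\pi/(4\beta)$, according to the sign of $\operatorname{Im}z$. This continues $\vartheta$ across the imaginary axis, away from $0$. For $\operatorname{Re}z\ge0$, we then have $|z^2+\xi^2|\ge c(|z|^2+|\xi|^2)$, so that $|\xi^2/(z^2+\xi^2)|\le C|\xi/z|^\beta$. Uniformly on the closed half-plane,

$$\vartheta(z)=\frac\kappa z+O(|z|^{-2-\alpha})\ \text{ as }z\to\infty,\qquad D(z)\to1\ \text{ as }z\to0. \tag{20}$$

**Point (i).** The second integral formula shows that $\log|D|$ is the Poisson integral of $\frac12\log(1+|\xi|^{2\beta})$. This gives both claims.

**Point (ii).** By (i), $D(z)D(-z)=1+z^\beta(-z)^\beta$ on the imaginary axis, with principal branches. The formula

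$$D(z)=z^\beta e^{-\vartheta(-z)}+1/D(-z),\qquad \operatorname{Re}z\le0,$$

therefore continues $D$ analytically to $\mathbb C\setminus\mathbb R_-$. By (20), the function $D(z)-z^\beta-\kappa z^\alpha$ is $O((1+|z|)^{\alpha-1})$ on this slit plane. Its imaginary part at $-x+i0$ is $-\pi\rho(x)$, where

$$\rho(x)=\frac{\sin\pi\alpha}\pi\,x^\alpha\big(\kappa-x(1-e^{-\vartheta(x)})\big).$$

Cauchy's formula on a keyhole contour shows that this function equals

$$\int_0^\infty\frac{\rho(x)}{x+z}\,dx=\mathcal Lk(z).$$

For $x>0$ we have $1-e^{-\vartheta(x)}\le\vartheta(x)\le\kappa/x$, so $\rho\ge0$. By (20), $\rho(x)\le Cx^{\alpha-1}$, so $k(t)=O(t^{-\alpha})$. Finally, $\int k=D(0)=1$.

**Point (iii).** Since $\operatorname{Re}\vartheta\ge0$, we have $|1-e^{-\vartheta}|\le2$. By (20), for a suitable constant $\kappa'$,

$$1-e^{-\vartheta(z)}=\frac\kappa{1+z}+\frac{\kappa'}{(1+z)^2}+O\big((1+|z|)^{-2-\alpha}\big).$$

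By the Paley-Wiener theorem and Fourier inversion, the remainder is the transform of a $C^1$ function on $\mathbb R$ that vanishes on $\mathbb R_-$. This function and its derivative belong to $L^2\cap L^\infty$. This gives the regularity of $g$. It also gives $\frac1\pi\int_{\mathbb R}\operatorname{Re}\mathcal Lg(i\xi)\,d\xi=\kappa$, because only the first term contributes.

By (i), $|1-\mathcal Lg(i\xi)|^2=1-(1+|\xi|^{2\beta})^{-1}$. Thus

$$|\mathcal Lg(i\xi)|^2=2\operatorname{Re}\mathcal Lg(i\xi)-\frac1{1+|\xi|^{2\beta}}.$$

Plancherel's identity yields $\|g\|_2^2=\kappa-\eta$. ∎

## Appendix B. A priori inequalities

For $f\in C^1(\mathbb R_+)$, let $|f|_*=\|f\|_2+\|f\|_\infty+\|f'\|_2+\|f'\|_\infty$. For $x\in[0,1/2]$, let $\psi_x=\sum_{i\ge1}(1-x)^iK^{*i}$.

**Lemma B.1.** *Assume (K).*

*(i) As $t\to\infty$, $K(t)\sim\alpha t^{-\beta}/\Gamma(1-\alpha)$. As $\xi\to0$, $1-\mathcal LK(i\xi)\sim(i\xi)^\alpha$. For all $t\ge0$ and $\xi\in\mathbb R$,*

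$$\int_0^t\bar K\le Ct\bar K(t),\qquad 1-\operatorname{Re}\mathcal LK(i\xi)\ge c\,(1\wedge|\xi|^\alpha).$$

*(ii) The function $\psi_x$ is completely monotone, $\psi_x\le K(0)$ and $\int_0^t\psi_x\le1/\bar K(t)$. For $x>0$,*

$$1+\int_0^\infty\psi_x=\frac1x,\qquad \int_t^\infty\psi_x\le Cx^{-2}t^{-\alpha},\qquad |\psi_x|_*\le Cx^{-\beta/4}.$$

*Proof.* (i) The two equivalents and the first bound are standard facts on regularly varying monotone functions [7, Sections 1.5, 1.7 and 4.3]. The last bound follows from the second equivalent near $0$. Elsewhere it follows from $\operatorname{Re}\mathcal LK(i\xi)<1$ and the Riemann-Lebesgue lemma.

(ii) The function $1-(1-x)\mathcal LK(z)=x+(1-x)z\mathcal L\bar K(z)$ is a complete Bernstein function. The reciprocal of a non-zero complete Bernstein function is a Stieltjes function [23, Theorem 7.3]. Here the reciprocal is $1+\mathcal L\psi_x$, so $\psi_x$ is completely monotone.

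In particular, $\psi_x\le\psi_x(0)\le K(0)$ and $|\psi_x'|\le|\psi_x'(0)|\le C$. Also $\|\psi_x'\|_1\le K(0)$. The renewal identity $\bar K+\psi_0*\bar K=1$ gives the bound on $\int_0^t\psi_x$.

For $x>0$, the measure with an atom $x$ at zero and density $x\psi_x$ is the law of a geometric sum of variables with density $K$. The mean number of terms is at most $1/x$. Truncating each term at $t$ and using Markov's inequality bounds its tail by $(xt)^{-1}\int_0^t\bar K$.

Finally, $\psi_x(l)\le1/(l\bar K(l))\le Cl^{\alpha-1}$ for $l\ge1$. Hence $\|\psi_x\|_2^2\le Cl+Cl^{\alpha-1}/x$, and we take $l=x^{-1/2}$. ∎

**Lemma B.2.** *Let $M$ be a compensated counting process with intensity at most $3v$, where $v\ge1$. For $r\ge2$, $t\ge0$ and $h\ge1/v$,*

$$\|(f*dM)_t\|_r\le C_r\sqrt v\,(\|f\|_2+\|f\|_\infty),\qquad \Big\|\sup_{s\le h}|M_{t+s}-M_t|\Big\|_r\le C_r\sqrt{vh},$$

$$\Big\|\sup_{[t,t+1]}|f*dM|\Big\|_r\le C_r\sqrt v\,|f|_*.$$

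*Proof.* For deterministic $\phi$, Kunita's inequality [3, Theorem 4.4.23] gives

$$\mathbb E\sup_s\Big|\int_0^s\phi\,dM\Big|^r\le C_r\big((v\|\phi\|_2^2)^{r/2}+v\|\phi\|_r^r\big).$$

This proves the first two bounds. The third follows from them and from $d(f*dM)=f(0)\,dM+(f'*dM)\,dt$. ∎
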